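# A SHORT PROOF OF THE RANK THEOREM FOR THE SEED CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the seed conjugate gradient (CG) method for $AX=B$, with $A$ symmetric positive definite, in exact arithmetic and with zero initial guesses. Chan and Wan [*SIAM J. Sci. Comput.*, 18 (1997), pp. 1698–1721] showed that if $B$ has rank $k$, then after $k$ seeds the remaining residuals are bounded by a constant times the sum of the final Lanczos coefficients of the seeds. We give a proof of a few lines, which uses no decomposition of $B$ and no elimination. The constant is explicit when the first $k$ seeds are linearly independent. The proof also covers dependent seeds and, in the absence of breakdown, the block method. We further show that their bound on the superconvergence of the second seed fails as printed. Under the conditions that make its terms well defined, we prove that bound directly, with one angle changed.

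**Key words.** multiple right-hand sides, seed method, conjugate gradient method, Galerkin projection, Lanczos algorithm

**AMS subject classification.** 65F10

## 1. Introduction

Consider the linear systems

$$AX=B,\qquad B=[b^{(1)}\cdots b^{(N)}], \tag{1}$$

where $A$ is real, symmetric positive definite, and of order $n$. A seed method applies CG to one system, the seed, and uses the resulting Krylov subspace to improve the approximate solutions of all the others. It then restarts with a new seed. The projection idea goes back to Parlett [9] and Saad [11], and the CG form studied here is that of Smith, Peterson, and Mittra [12]. Later developments include an augmented CG method [3], a non-Hermitian version [6], and methods that seed only once [1, 5].

The central result of Chan and Wan on this method is their rank theorem [2, Theorem 3.5]. It bounds the residuals left after $k$ seeds when $\operatorname{rank}(B)=k$, and so accounts for the small number of restarts seen in practice. Their proof, the only one we know of, expands $B$ in singular vectors and eliminates one vector per seed. It follows three families of recursively defined quantities through the restarts. It also divides by pivots, which can all be nonzero only if the first $k$ seeds are independent.

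We replace this construction by one observation. Each seed run applies the same linear map to all the residuals, and this map does not increase the $A^{-1}$-norm. If a right-hand side is a combination of seeds, its residual is therefore the same combination of the final seed residuals, each acted on by nonexpansive maps. The triangle inequality then gives the bound.

The ingredients are classical. The optimality of the Galerkin projection is textbook material [4], and Saad [11] analyzed a single projection onto a previous Krylov subspace. Lötstedt and Nilsson [7] bound the residual of an interpolated initial guess by the residuals of earlier solves, which is the closest idea we know. Abdel-Rehim, Morgan, and Wilcox [1, section 2.3] explain informally why seeding helps with related right-hand sides. Our contribution is to carry the linear relation through the whole product of projectors, where it proves the rank theorem.

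The other principal result of [2], Theorem 3.4, concerns the superconvergence of the second seed. It cannot be proved as printed, because there is a counterexample of order three. We prove it with the angle $\angle(b^{(1)},z_\nu)$ replaced by $\angle(Ab^{(1)},z_\nu)$, where $z_\nu$ is an eigenvector of $A$.

Section 2 recalls the method. Section 3 proves the rank theorem and the corrected superconvergence bound, and section 4 treats the block method. Section 5 contains two examples, and section 6 concludes. No result of [2] is used in the proofs.

We write $0<\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $A$, $z_1,\dots,z_n$ for corresponding orthonormal eigenvectors, and $\kappa=\lambda_n/\lambda_1$. Besides the Euclidean norm $\|\cdot\|$, we use $\|u\|_A=(u^TAu)^{1/2}$ and $\|r\|_*=(r^TA^{-1}r)^{1/2}$. Thus

$$\sqrt{\lambda_1}\,\|r\|_*\le\|r\|\le\sqrt{\lambda_n}\,\|r\|_*. \tag{2}$$

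Arithmetic is exact throughout.

## 2. Single seed method

As in [2], the systems are numbered in the order in which they become seeds, and all initial guesses are zero.

```
x_j = 0,  r_j = b^(j),   j = 1, ..., N
for p = 1, 2, ... while an unsolved system remains
    take an unsolved system as the seed and number it p
    for each of the first m_p CG directions d of system p
        for j = p, ..., N
            eta = (d^T r_j) / (d^T A d)
            x_j = x_j + eta d,    r_j = r_j - eta A d
        end for
    end for
end for
```

For $j=p$ the update is the ordinary CG step. Let $r^{p,j}$ be the residual of system $j\ge p$ after $p$ seeds, that is, after $p-1$ restarts. In particular, $r^{0,j}=b^{(j)}$, and $r^{p,p}$ is the final residual of seed $p$.

A seed is unsolved when it is selected, so $r^{p-1,p}\ne0$. The iteration numbers $m_p\ge1$ are arbitrary, except that CG stops at the exact solution. Hence $m_p\le n$.

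## 3. Analysis of the single seed method

### 3.1. Lanczos connection

We use the following standard facts [4]. The CG directions of seed $p$ form an $A$-conjugate basis of the Krylov subspace $K_p$ of dimension $m_p$ generated by $r^{p-1,p}$. The orthonormal Lanczos basis $V_p$ of $K_p$ satisfies

$$AV_p=V_pT_p+\beta_{m_p+1}\,v_p\,e_{m_p}^T,\qquad T_p=V_p^TAV_p, \tag{3}$$

where $\|v_p\|\le1$ and $e_{m_p}$ is the last coordinate vector.

An update in the direction $d$ makes a residual orthogonal to $d$, and by conjugacy the later updates of that run keep it so. Run $p$ therefore takes a residual $r$ to $r-Au$, where $u\in K_p$ and $r-Au\perp K_p$. These conditions force $u=V_pT_p^{-1}V_p^Tr$. Hence

$$r^{p,j}=Q_p\cdots Q_1b^{(j)}\quad(j\ge p),\qquad Q_p=I-AV_pT_p^{-1}V_p^T. \tag{4}$$

**LEMMA 3.1.** *For every $r$ we have $\|Q_pr\|_*\le\|r\|_*$. If $r\in K_p$, then also*

$$\|Q_pr\|_*\le\frac{|\beta_{m_p+1}|}{\lambda_1}\,\|r\|_*.$$

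*Proof.* Put $y=T_p^{-1}V_p^Tr$ and $u=V_py$. Since $r=Q_pr+Au$ and $Q_pr\perp u$,

$$\|r\|_*^2=\|Q_pr\|_*^2+\|u\|_A^2 .$$

This gives the first claim, and also $\|y\|=\|u\|\le\|r\|_*/\sqrt{\lambda_1}$. If $r\in K_p$, then $r=V_pT_py$, so (3) gives $Q_pr=-\beta_{m_p+1}(e_{m_p}^Ty)\,v_p$. The second claim follows from (2). □

### 3.2. Convergence of the nonseed systems

We can now prove the rank theorem. Its first assertion is Theorem 3.5 of [2].

**THEOREM 3.2.** *Let $\operatorname{rank}(B)=k<N$. There is an $\alpha>0$, depending only on $A$ and $B$ and so independent of the iteration numbers $m_p$, such that after $k-1$ restarts*

$$\|r^{k,j}\|\le\alpha\sum_{p=1}^k|\beta_{m_p+1}|,\qquad j=k+1,\dots,N. \tag{5}$$

*If the first $k$ seeds are linearly independent, and $b^{(j)}=\sum_{p=1}^kc_{pj}b^{(p)}$, then (5) holds with*

$$\alpha=\frac{\sqrt\kappa}{\lambda_1}\,\max_{p,j}\,|c_{pj}|\,\|b^{(p)}\|.$$

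*Proof.* There are finitely many orders of the seeds, so we may fix one. Suppose that $b^{(j)}=\sum_{p=1}^qc_pb^{(p)}$ with $j>q$. By (4),

$$r^{q,j}=\sum_{p=1}^qc_p\,Q_q\cdots Q_{p+1}\,r^{p,p}. \tag{6}$$

Since $r^{p,p}=Q_pr^{p-1,p}$ and $r^{p-1,p}\in K_p$, Lemma 3.1 gives

$$\|r^{q,j}\|_*\le\sum_{p=1}^q|c_p|\,\|r^{p,p}\|_*\le\frac1{\lambda_1}\sum_{p=1}^q|c_p|\,\|b^{(p)}\|_*\,|\beta_{m_p+1}|. \tag{7}$$

If the first $k$ seeds are independent, they span the columns of $B$. Then (7) with $q=k$, together with (2), proves the theorem.

Otherwise some seed $b^{(q+1)}$, with $q<k$, is a combination of the earlier ones. Then (7) gives $\|r^{q,q+1}\|\le\alpha_0\sum_{p=1}^k|\beta_{m_p+1}|$, with $\alpha_0$ independent of the $m_p$. This residual is nonzero, and it has only finitely many possible values because $m_p\le n$. Its norm is thus at least some $\mu>0$ independent of the $m_p$. By Lemma 3.1 and (2),

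$$\|r^{k,j}\|\le\sqrt\kappa\,\|B\|\le\frac{\sqrt\kappa\,\|B\|\,\alpha_0}{\mu}\sum_{p=1}^k|\beta_{m_p+1}|.\qquad\square$$

The same computation applies when a right-hand side is only close to the span of the seeds.

**COROLLARY 3.3.** *Let $B$ have any rank, and let $b^{(j)}=\sum_{p=1}^kc_pb^{(p)}+h$ with $j>k$. Then*

$$\|r^{k,j}\|\le\sqrt\kappa\,\Big(\sum_{p=1}^k|c_p|\,\|r^{p,p}\|+\|h\|\Big). \tag{8}$$

*The bound also holds with $\|r^{p,p}\|$ replaced by $|\beta_{m_p+1}|\,\|b^{(p)}\|/\lambda_1$.*

*Proof.* Identity (6) acquires the term $Q_k\cdots Q_1h$, so $\|h\|_*$ is added to both bounds in (7). Now apply (2). □

*Remarks.*

1. Convergence of a seed does not force $\beta_{m_p+1}$ to be small. Bound (8) avoids this difficulty. If the seeds are solved to $\|r^{p,p}\|\le\mathrm{tol}\,\|b^{(p)}\|$ and $h=0$, it gives $\|r^{k,j}\|\le\mathrm{tol}\,\sqrt\kappa\sum_p|c_p|\,\|b^{(p)}\|$.

2. Suppose $\|B-B_0\|\le\epsilon$, where $B_0$ has rank $k$ and its first $k$ columns are independent. Taking the $c_p$ from $B_0$ gives $\|h\|\le(1+\sum_p|c_p|)\,\epsilon$. This is an explicit bound of the kind in [2, Corollary 3.6].

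3. Finiteness is used only to obtain $\mu$ for dependent seeds. If "unsolved" means a relative residual of at least $\mathrm{tol}$, one can take $\mu=\mathrm{tol}\,\|b^{(q+1)}\|$ instead.

### 3.3. Convergence of the seed system

Put $m=m_1$. Let $x_0$ be the approximation to $x=A^{-1}b^{(2)}$ left by the first seed, and let $x_i$ be the $i$th CG iterate started from $x_0$. For a fixed $l$, write

$$\xi=x-x_0=\sum_{\nu=1}^n\phi_\nu z_\nu,\qquad\bar\xi=\sum_{\nu>l}\phi_\nu z_\nu .$$

Let $C_q$ be the Chebyshev polynomial of degree $q$. As in [2], for $\nu\le l$ define

$$\tau_\nu=\frac{\lambda_{\nu+1}-\lambda_\nu}{\lambda_n-\lambda_{\nu+1}},\qquad
\omega_\nu=\frac1{C_{m-\nu}(1+2\tau_\nu)}\prod_{p<\nu}\frac{\lambda_n-\lambda_p}{\lambda_\nu-\lambda_p}.$$

Also put $\kappa_R=\lambda_n/\lambda_{l+1}$ and $\rho=(\sqrt{\kappa_R}-1)/(\sqrt{\kappa_R}+1)$. The hypotheses below serve to make the bound well defined and finite.

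**THEOREM 3.4.** *Assume that $l\le m$, that $\lambda_1<\dots<\lambda_l\le\lambda_{l+1}<\lambda_n$, and that $z_\nu^Tb^{(1)}\neq0$ for $\nu\le l$. Then, for every $i\ge0$,*

$$\|x-x_i\|_A^2\le4\,\|\bar\xi\|_A^2\,\rho^{2i}+\|\xi\|^2\sum_{\nu=1}^l\lambda_\nu\,\omega_\nu^2\tan^2\angle(Ab^{(1)},z_\nu). \tag{9}$$

The splitting of the spectrum below follows [2] and [13], and the polynomial $g$ is the usual one from Lanczos convergence theory [10]. Using the two polynomials directly removes the need for a comparison CG process, Ritz values, and angles to the Krylov subspace.

*Proof.* Let $\chi_\nu(t)=(\lambda_n+\lambda_{\nu+1}-2t)/(\lambda_n-\lambda_{\nu+1})$, which maps $[\lambda_{\nu+1},\lambda_n]$ onto $[-1,1]$. Put $f(t)=C_i(\chi_l(t))/C_i(\chi_l(0))$, so that $f(0)=1$.

Since $C_i(\chi_l(0))=(\rho^i+\rho^{-i})/2$, we have $|f|\le2\rho^i$ on $[\lambda_{l+1},\lambda_n]$. Since $C_i$ is positive and nondecreasing on $[1,\infty)$, we have $0<f\le1$ on $[0,\lambda_{l+1}]$. CG minimizes $\|F(A)\xi\|_A$ over polynomials $F$ of degree at most $i$ with $F(0)=1$ [4]. Therefore

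$$\|x-x_i\|_A^2\le\|f(A)\xi\|_A^2\le4\,\|\bar\xi\|_A^2\,\rho^{2i}+\sum_{\nu=1}^l\lambda_\nu\phi_\nu^2 .$$

It remains to bound $\phi_\nu$ for $\nu\le l$. The polynomial

$$g(t)=\frac{C_{m-\nu}(\chi_\nu(t))}{C_{m-\nu}(1+2\tau_\nu)}\prod_{p<\nu}\frac{t-\lambda_p}{\lambda_\nu-\lambda_p}$$

has degree $m-1$, so $g(A)b^{(1)}\in K_1$. It satisfies $g(\lambda_p)=0$ for $p<\nu$, $g(\lambda_\nu)=1$, and $|g(\lambda_p)|\le\omega_\nu$ for $p>\nu$. Write $Ab^{(1)}=\sum_pw_pz_p$. As $A\xi=r^{1,2}$ is orthogonal to $K_1$,

$$0=(A\xi)^Tg(A)b^{(1)}=\phi_\nu w_\nu+\sum_{p>\nu}g(\lambda_p)\,\phi_pw_p . \tag{10}$$

The Cauchy–Schwarz inequality now gives

$$|\phi_\nu|\le\omega_\nu\|\xi\|\,\frac{\big(\sum_{p>\nu}w_p^2\big)^{1/2}}{|w_\nu|}\le\omega_\nu\|\xi\|\tan\angle(Ab^{(1)},z_\nu).\qquad\square$$

*Remark.* Theorem 3.4 of [2] is (9) with $\angle(b^{(1)},z_\nu)$ in place of $\angle(Ab^{(1)},z_\nu)$, and Example 2 below refutes it. The proof of [2, Lemma 3.2] treats $\xi$ as orthogonal to $K_1$, although it is only $A$-orthogonal.

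The original angle can be kept by grouping the factor $A$ with $\xi$ in (10). The last term of (9) then becomes

$$\|r^{1,2}\|^2\sum_{\nu=1}^l\lambda_\nu^{-1}\omega_\nu^2\tan^2\angle(b^{(1)},z_\nu).$$

Both versions retain the factors $\omega_\nu^2$, so the explanation of superconvergence in [2] is unaffected.

## 4. Analysis of the block seed method

In the block method, seed $p$ is a block $B^{(p)}$ of $s$ columns, solved by $m_p$ steps of block CG [8]. The other residuals undergo the Galerkin projection onto its block Krylov subspace $K_p$. We assume that there is no breakdown, meaning that the starting residual block of each seed and its direction blocks have full column rank.

The residual maps $Q_p$ again have the form in (4). Relation (3) becomes

$$AV_p=V_pT_p+U_p\hat\beta_{m_p+1}E^T,$$

where $\|U_p\|\le1$ and $E$ consists of the last $s$ columns of the identity. The proof of Lemma 3.1 is unchanged, with $\|\hat\beta_{m_p+1}\|$ in place of $|\beta_{m_p+1}|$. This yields Theorem 5.5 of [2], which is stated there without proof.

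**THEOREM 4.1.** *Let $\operatorname{rank}(B)=k<N$ and $q=\lceil k/s\rceil$. Suppose that $q$ block seeds of size $s$ are run without breakdown. There is an $\alpha>0$, independent of the $m_p$, such that*

$$\|r^{q,j}\|\le\alpha\sum_{p=1}^q\|\hat\beta_{m_p+1}\|,\qquad j=k+1,\dots,N.$$

*Proof.* Fix the order of the seeds. For any vector $c$, we have $Q_{p-1}\cdots Q_1B^{(p)}c\in K_p$. So if $b=\sum_{p=1}^tB^{(p)}c_p$, then, as in (7),

$$\|Q_t\cdots Q_1b\|_*\le\frac1{\lambda_1}\sum_{p=1}^t\|B^{(p)}c_p\|_*\,\|\hat\beta_{m_p+1}\|. \tag{11}$$

If the $qs$ seed columns span the columns of $B$, take $t=q$ and $b=b^{(j)}$.

Otherwise the seed columns are dependent, since $qs\ge k$. Then, for some $t<q$ and $c\ne0$, the vector $b=B^{(t+1)}c$ is a combination of the columns of the earlier blocks. The left side of (11) is nonzero, because the starting residual block of seed $t+1$ has full rank. It has only finitely many possible values, and we conclude as in the last paragraph of the proof of Theorem 3.2. □

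## 5. Examples

*Example 1.* This example shows that $\alpha$ in Theorem 3.2 cannot be bounded in terms of $A$, $k$, and $\|B\|$ alone. For $0<t\le1$, take $m_1=m_2=1$ and

$$A=\operatorname{diag}(1,2,3),\qquad b^{(1)}=b^{(2)}=(1,t,0)^T,\qquad b^{(3)}=(0,0,1)^T .$$

Here $k=2$. The subspaces $K_1$ and $K_2$ are spanned by $(1,t,0)^T$ and $(t,-1,0)^T$, and both Lanczos coefficients have modulus $t/(1+t^2)$. Both subspaces are orthogonal to $b^{(3)}$, so $r^{2,3}=b^{(3)}$. Hence (5) requires $\alpha\ge1/(2t)$.

*Example 2.* This example shows that the change of angle in Theorem 3.4 cannot simply be omitted. For $0<t\le0.1$, take $m=l=i=1$ and

$$A=\operatorname{diag}(1,4,4+t^2),\qquad b^{(1)}=(1,t,0)^T,\qquad b^{(2)}=(4t,-4,0)^T .$$

One CG step solves the first system with relative residual $3t/(1+4t^2)$, which meets any prescribed tolerance when $t$ is small. Since $b^{(2)}\perp b^{(1)}$, we have $x_0=0$ and $\xi=(4t,-1,0)^T$. One CG step on the second system leaves

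$$\|x-x_1\|_A^2=(4+16t^2)-\frac{16(1+t^2)^2}{4+t^2}=\frac{36t^2}{4+t^2}>8.9\,t^2 .$$

On the other hand, $\|\bar\xi\|_A^2=4$, $\rho\le t^2/16$, $\omega_1=1$, and $\tan\angle(b^{(1)},z_1)=t$. The bound printed in [2, Theorem 3.4] is therefore at most

$$\frac{t^4}{16}+(1+16t^2)\,t^2<1.2\,t^2 .$$

Reading $\|\xi\|$ as an $A$-norm does not save it, since the bound is then below $4.2\,t^2$. In (9) the tangent is $4t$, and the last term exceeds $16t^2$.

## 6. Conclusion

The rank theorem of Chan and Wan follows from two properties of a seed run: it acts linearly on the residuals, and it does not increase their $A^{-1}$-norm. The resulting proof gives an explicit constant for independent seeds and extends to dependent seeds and to block seeds without breakdown. Their superconvergence bound needs a correction to one angle, after which it follows from two Chebyshev polynomials and the Galerkin condition.

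## REFERENCES

[1] A. M. Abdel-Rehim, R. B. Morgan, and W. Wilcox, *Improved seed methods for symmetric positive definite linear equations with multiple right-hand sides*, arXiv:0810.0330, 2008.

[2] T. F. Chan and W. L. Wan, *Analysis of projection methods for solving linear systems with multiple right-hand sides*, SIAM J. Sci. Comput., 18 (1997), pp. 1698–1721.

[3] J. Erhel and F. Guyomarc'h, *An augmented conjugate gradient method for solving consecutive symmetric positive definite linear systems*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1279–1299.

[4] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 2nd ed., Johns Hopkins University Press, Baltimore, MD, 1989.

[5] N. Herre, R. B. Morgan, I. Saparamadu, and A. Williams, *The twin conjugate gradient method for multiple right-hand sides*, arXiv:2612.00381, 2026.

[6] M. Kilmer, E. Miller, and C. Rappaport, *QMR-based projection techniques for the solution of non-Hermitian systems with multiple right-hand sides*, SIAM J. Sci. Comput., 23 (2001), pp. 761–780.

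[7] P. Lötstedt and M. Nilsson, *A minimal residual interpolation method for linear equations with multiple right-hand sides*, SIAM J. Sci. Comput., 25 (2004), pp. 2126–2144.

[8] D. P. O'Leary, *The block conjugate gradient algorithm and related methods*, Linear Algebra Appl., 29 (1980), pp. 293–322.

[9] B. N. Parlett, *A new look at the Lanczos algorithm for solving symmetric systems of linear equations*, Linear Algebra Appl., 29 (1980), pp. 323–346.

[10] Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal., 17 (1980), pp. 687–706.

[11] Y. Saad, *On the Lanczos method for solving symmetric linear systems with several right-hand sides*, Math. Comp., 48 (1987), pp. 651–662.

[12] C. F. Smith, A. F. Peterson, and R. Mittra, *A conjugate gradient algorithm for the treatment of multiple incident electromagnetic fields*, IEEE Trans. Antennas and Propagation, 37 (1989), pp. 1490–1493.

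[13] A. van der Sluis and H. A. van der Vorst, *The rate of convergence of conjugate gradients*, Numer. Math., 48 (1986), pp. 543–560.
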